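# On the Bias of Nonnegative Conditional Density Estimators

Claude

*Autonomous unpublished manuscript*

The re-weighted Nadaraya-Watson (RNW) estimator of a conditional density was designed to be nonnegative and still have the bias of the local linear smoother. We ask how small the bias of *any* estimator that is a probability density can be, with no limit on its variance. We find the exact order of the smallest worst-case $L_1$ bias at a given covariate value, interior or boundary. The data are independent, the $d$ covariates have a density bounded above and below on a box, and the conditional density lies in a sufficiently large Hölder ball of smoothness $\beta\ge2$. If the conditional density may vanish, no such estimator improves on the order attained by the better of an undersmoothed RNW estimator and a truncated local polynomial. At an interior point with $d\le4$, this order is $n^{-2/d}$ for every $\beta$. If the conditional density is bounded away from zero, the order at an interior point is $n^{-\{\beta(d+2)+2\}/\{d(d+3)\}}$, and it is attained by a rejection correction of the RNW estimator.

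*Key Words and Phrases:* bias, boundary, minimax, negativity, resampling, RNW.

## 1 Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with values in $\mathbb R^d\times[0,1]$, and let $f(y|x)$ be the conditional density of $Y$ given $X=x$. Fix a covariate value $x$. We call an estimator $\hat f$ of $f(\cdot|x)$ *proper* if it is a probability density in $y$ for every sample. Its bias is

$$B(\hat f,f)=\int_0^1|E\hat f(y)-f(y|x)|\,dy,$$

where the expectation is over both covariates and responses.

The local linear estimator of Fan, Yao and Tong (1996) need not be proper. De Gooijer and Zerom (2003), adapting Hall, Wolff and Yao (1999), proposed the RNW estimator. It is proper and, at an interior point of a twice differentiable density, has the same leading bias. The word bias matters here. For integrated squared error the constraint is harmless, because projection on the set of densities cannot increase the error (see Gajek, 1986). Projection can, however, increase the bias. This leads to our question: how small a bias can a proper estimator have?

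**A motivating example:** Suppose that a missing response at $x$ is imputed by a draw $Y^*$ from $\hat f$. Then $Y^*$ has density $E\hat f$, so $B/2$ is the total variation distance between its law and the correct one. The variance of $\hat f$ plays no part.

Take $d=1$, an interior $x$, and four bounded derivatives. Copying the response of the nearest neighbour gives an error $O(n^{-1})$. Choosing at random between the left and right neighbours, with the weights of linear interpolation, gives $O(n^{-2})$. These are the RNW weights of a window with two points. A local cubic fit has bias $O(n^{-4})$, but its weights can be negative, so they cannot serve as probabilities.

It turns out that the best possible order is $n^{-2}$ if the density may vanish, and $n^{-7/2}$ if it is bounded away from zero. No procedure reaches $n^{-4}$.

We obtain such orders for all $d$ and all $\beta\ge2$, in the interior of a box and on each of its faces. The lower bounds cover all proper estimators, linear or not. The estimators that attain them are built for small bias alone and need not be consistent.

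Several lines of work are close. Hyndman and Yao (2002), Das and Politis (2017) and Cattaneo et al. (2024) give other nonnegative estimators, and Das and Politis point out that linear extrapolation needs negative weights. Positive *linear* operators are known to saturate at second order (Korovkin, 1960). Low (1995) and Derumigny and Schmidt-Hieber (2023) bound the variance of estimators with small bias, but put no floor under the bias itself. Minimax theory for conditional densities, as in Li, Neykov and Balakrishnan (2022), concerns the error of $\hat f$ and not that of $E\hat f$. Sen et al. (2017) give a total variation upper bound for nearest neighbour resampling.

Keane and O'Brien (1994) and Jacob and Thiery (2015) study when an exactly unbiased estimator with a constrained range exists, given an unlimited supply of data. There too, it matters whether the target may reach the edge of that range. We know of no earlier determination of the least bias of a proper conditional density estimator. Without covariates the question is empty: exact unbiasedness is impossible (Rosenblatt, 1956), but a narrow kernel comes arbitrarily close.

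Section 2 describes the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Methods

Fix $r\in\{0,\dots,d\}$. The covariates take values in $\mathcal D=[0,1]^r\times[-1,1]^{d-r}$ and have a density $g$ with $0<g_-\le g\le g_+<\infty$. We estimate $f_0(y)=f(y|0)$. Thus $r=0$ is an interior point, and $r\ge1$ is a point on a face of codimension $r$. Put

$$\kappa=\frac2{d+r},\qquad q(x)=\sum_{j\le r}x_j+\sum_{j>r}x_j^2,$$

$$Q(h,\eta)=[0,\eta h]^r\times[-\eta^{1/2}h,\eta^{1/2}h]^{d-r},\qquad Q(h)=Q(h,1).$$

The volume of $Q(h,\eta)$ is $2^{d-r}h^d\eta^{1/\kappa}$. Let $m$ be the largest integer less than the smoothness $\beta$. A polynomial always has degree at most $m$.

We use two kernels in the $y$ direction. The first, $H_n(y,t)$, is the histogram kernel with $\lceil n^\beta\rceil$ equal cells. The second, $\Pi_b(y,t)$, is the kernel of the orthogonal projection on piecewise polynomials over $\lceil1/b\rceil$ equal cells. Both integrate to one in $y$. Also $|\Pi_b|\le C/b$, and $\Pi_b(y,t)=0$ unless $y$ and $t$ share a cell.

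### 2.1 *RNW and local polynomial smoothers*

Divide $Q(h,\eta)$ into $2^{d-r}$ parts by the signs of the last $d-r$ coordinates. We call the box *occupied* if each part has a design point in its interior. The RNW weights for the uniform kernel on an occupied box maximize $\sum\log w_i$, over the $X_i$ in the box, subject to

$$\sum_iw_i=1,\qquad\sum_iw_iX_{ij}=0\quad(j>r).\tag{1}$$

The moment condition is dropped in the first $r$ directions, where it cannot hold. The estimator is

$$A(y)=\sum_iw_iH_n(y,Y_i).\tag{2}$$

We write $\hat f_{RNW}$ for (2) with $h=1$ and the smallest $\eta\in\{1,\frac12,\frac14,\dots\}$ that gives an occupied box.

Next, take a subsample of size $N$ and a box $Q\subset\mathcal D$. Let $\pi(x)$ be the vector of monomials of degree at most $m$, in coordinates that map $Q$ onto the unit cube. Put

$$G=(N|Q|)^{-1}\sum_{X_i\in Q}\pi(X_i)\pi(X_i)^T,\qquad G_0=|Q|^{-1}\int_Q\pi\pi^T.$$

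The matrix $G_0$ does not depend on $Q$. We call $Q$ *regular* if $\frac12g_-G_0\le G\le2g_+G_0$. For a linear functional $\ell$ on polynomials, the local polynomial weights and estimator are

$$c_i=\frac{\ell(\pi)^TG^{-1}\pi(X_i)}{N|Q|}1_{\{X_i\in Q\}},\qquad Z(y)=\sum_ic_i\Pi_b(y,Y_i).\tag{3}$$

We set $Z=0$ if $Q$ is not regular.

Two estimators of $f_0$ use $\ell(P)=P(0)$. The signed estimator $\hat f_{LP}=\sum_ic_iH_n(y,Y_i)$ uses $Q(h)$, with the smallest $h=2^jn^{-1/d}\le1$, $j\ge0$, that makes this box regular.

The truncated estimator is $\hat f_{TR}=Z_+/\int Z_+$, with $b=h=\gamma_n$, where

$$\gamma_n=\begin{cases}n^{-1/(2\beta+d-1)},&r=0,\\ (n\log n)^{-1/(2\beta+d)},&r=1,\\ n^{-1/(2\beta+d)},&r\ge2.\end{cases}\tag{4}$$

For $r\ne1$ it uses $Q=Q(h)$. For $r=1$, $Z$ is the average of the estimators (3) for the slabs

$$Q_j=[2^{-j}h,2^{1-j}h]\times[-h,h]^{d-1},\qquad1\le j\le J=\lfloor\tfrac12\log_2(1/h)\rfloor.$$

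Each of $\hat f_{RNW}$, $\hat f_{LP}$ and $\hat f_{TR}$ is set to the uniform density if the occupied or regular boxes it needs are not available.

### 2.2 *Corrected RNW estimator*

Now suppose that $0<a\le f\le L$. Given the covariates, the mean of (2) is very close to

$$F(y)=\sum_iw_if(y|X_i).$$

Put $\Delta=F-f_0$ and $\rho=\Delta/F$, so that $f_0=F(1-\rho)$. We shall multiply $A$ by $1-\hat\rho$, where $\hat\rho$ is independent of the responses in $A$, nearly unbiased, and bounded by $1/2$. Define

$$\ell_F(P)=\sum_iw_iP(X_i),\qquad\ell_\Delta(P)=\ell_F(P)-P(0).$$

Two requirements fix the bandwidth. One observation changes an estimate of $\Delta$ with bandwidth $h$ by about $\eta/(nh^{d+1})$, and this must stay bounded. Also, $Q(h,\eta)$ must be occupied. Accordingly, put

$$h_n=n^{-\frac{1+\kappa}{d(1+\kappa)+1}},\qquad\eta_n=nh_n^{d+1},\qquad s=\frac{\beta(1+\kappa)+\kappa}{d(1+\kappa)+1}.$$

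Then $nh_n^d$ is a positive power of $n$, $\eta_n$ is a negative power of $n$, and

$$nh_n^d\eta_n^{1/\kappa}=1,\qquad\eta_nh_n^\beta=n^{-s}.\tag{5}$$

**Definition and computation.** Let $\nu=\lceil(\log n)^2\rceil$. Choose a large constant $C_1$ and then a small constant $c_0$. Split the sample into six parts of size $\lfloor n/6\rfloor$.

*Step 1.* Among $h=2^jh_n$ with $1\le2^j\le\nu$, take the smallest for which part 1 occupies $Q(h,\eta)$, where $\eta=c_0nh^{d+1}$. Compute $w_i$ and $A$ from part 1. If there is no such $h$, put $T\equiv1$ and skip Steps 2 and 3.

*Step 2.* Compute the following versions of (3), and clip each to the stated range.

| Estimator | Data | Functional | $Q$, $b$ | Range |
|---|---|---|---|---|
| $\hat\Delta$ | part 2 | $\ell_\Delta$ | $Q(h)$, $h$ | $\pm C_1c_0$ |
| $\hat F$ | part 3 | $\ell_F$ | $Q(h)$, $h$ | $\pm C_1c_0/\eta$ |
| $\tilde\Delta$ | part 4 | $\ell_\Delta$ | $Q(\sqrt h)$, $\sqrt h$ | $\pm C_1\eta$ |
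| $\tilde F_1,\dots,\tilde F_\nu$ | $\nu$ disjoint equal-sized pieces of part 5 | $\ell_F$ | $Q(\sqrt h)$, $\sqrt h$ | $[a/2,2L]$ |

Estimate $1/F$ by

$$R=\frac1{2L}\sum_{k=0}^{\nu-1}\prod_{j=1}^k\Big(1-\frac{\tilde F_j}{2L}\Big),$$

and compute $R'$ in the same way from part 6.

*Step 3.* Put

$$\tilde\rho=R'\tilde\Delta,\qquad\hat\rho=\tilde\rho+R(\hat\Delta-\tilde\rho\hat F),\qquad T=A(1-\hat\rho).\tag{6}$$

*Step 4.* The function $T$ need not integrate to one, and dividing by its integral would add bias. Instead, carry out Steps 1–3 on disjoint samples of sizes $n_k=\lfloor n/(2k^2)\rfloor$, with $n_k$ in place of $n$, to obtain $T_1,\dots,T_\nu$. Put

$$S_{\nu+1}\equiv1,\qquad S_k=\tfrac12T_k+\Big(1-\tfrac12\int T_k\Big)S_{k+1},\qquad\hat f_{CR}=S_1.\tag{7}$$

A draw from $\hat f_{CR}$ is made by rejection sampling. Draw $y$ from the RNW estimate and accept it with probability $\{1-\hat\rho(y)\}/2$. After a rejection, start again with fresh data.

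The geometric series $R$ is a standard device; see Jacob and Thiery (2015, Section 3.2). Formula (6) is a one-step correction with separately split samples, in the spirit of Newey and Robins (2018).

## 3 Asymptotic behaviour

We work under the following conditions.

A.1 The pairs $(X_i,Y_i)$ are independent and identically distributed on $\mathcal D\times[0,1]$, and $0<g_-\le g\le g_+<\infty$ on $\mathcal D$.

A.2 $\beta\ge2$. The partial derivatives of $f(y|x)$ in $(x,y)$ of orders $0,\dots,m$ are bounded by $L$. Those of order $m$ are Hölder continuous with exponent $\beta-m$ and constant $L$. The number $L$ exceeds a constant $L_0(\beta,d)$.

A.3 $f\ge a$, where $0\le a<1$.

Let $\mathcal F_a$ be the class of conditional densities that satisfy A.2 and A.3. For a fixed $g$, define

$$B_n(a)=\inf_{\hat f\text{ proper}}\ \sup_{f\in\mathcal F_a}B(\hat f,f).$$

The infimum includes estimators that use $g$. Those of Section 2 use only $g_-$ and $g_+$. We write $u_n\asymp v_n$ if $u_n/v_n$ is bounded away from zero and infinity for large $n$.

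We first record benchmarks for linear smoothers. They are of a familiar kind; compare Holzmann and Meister (2024) for (i), and Korovkin (1960) for (iii).

**Proposition 1.** *Assume A.1–A.3.*

*(i) $\sup_{\mathcal F_0}B(\hat f_{LP},f)=O(n^{-\beta/d})$.*

*(ii) $\sup_{\mathcal F_0}B(\hat f_{RNW},f)=O(n^{-\kappa})$.*

*(iii) Let $\hat f=\sum_iw_iK_n(y,Y_i)$, where the $w_i$ are probability weights that depend only on the covariates, and $K_n$ is a bounded nonrandom kernel. Then $\sup_{\mathcal F_a}B(\hat f,f)\ge cn^{-\kappa}$ for large $n$, with $c>0$ independent of the weights and the kernel.*

**Theorem 1.** *Assume A.1 and A.2, and let $\gamma_n$ be given by (4). Then*

$$B_n(0)\asymp\min\{n^{-\kappa},\gamma_n^\beta\}.$$

*The bias of $\hat f_{RNW}$ is $O(n^{-\kappa})$ and that of $\hat f_{TR}$ is $O(\gamma_n^\beta)$, uniformly over $\mathcal F_0$.*

**Theorem 2.** *Assume A.1–A.3 with $a>0$. Then*

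$$B_n(a)\asymp n^{-s},\qquad s=\frac{\beta(1+\kappa)+\kappa}{d(1+\kappa)+1}.$$

*For large $n$, the estimator $\hat f_{CR}$ is proper and attains this order.*

**Remark 1.** The exponent $s$ is a weighted average of $\beta/d$ and $\kappa$. These two numbers agree only if $\beta=2$ and $r=0$. So, within our conditions, a proper estimator can match the order $n^{-\beta/d}$ of the signed estimator only at an interior point with two derivatives. This is the case that De Gooijer and Zerom (2003) treated. In every other case a power of $n$ is lost. In every other case, too, $s>\kappa$, so that on $\mathcal F_a$ with $a>0$ the corrected estimator beats all the weightings in Proposition 1(iii).

**Remark 2.** If $d+r\le4$, then $\kappa\ge1/2$ and $B_n(0)\asymp n^{-\kappa}$ for every $\beta$. The RNW estimator then has the least possible order of bias among all proper estimators, and extra smoothness does not help. At an interior point, this remains true exactly when $\beta(d-4)\le2(d-1)$. For $d=1$ the exponents of $1/n$ are as follows.

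| | Signed (upper bound) | Proper, $a>0$ | Proper, $a=0$ |
|---|---|---|---|
| Interior point | $\beta$ | $(3\beta+2)/4$ | $2$ |
| Endpoint | $\beta$ | $(2\beta+1)/3$ | $1$ |

**Remark 3.** The lower bounds also matter for consistent smoothers. Take $d=1$, an endpoint, and $\beta>2$. The local polynomial estimator (3) with $n^{-1/2}\ll b=h\ll n^{-1/\beta}$ is consistent and has bias $o(1/n)$ on $\mathcal F_0$. By Theorem 1, no proper estimator has this bias, however large its variance.

**Remark 4.** The proofs of the lower bounds use only that $\hat f(y)dy$ is a probability measure depending on the data. They therefore apply to the total variation error of any randomized procedure that outputs a value $Y^*\in[0,1]$.

## 4 Concluding remarks

Re-weighting and truncation are the two usual remedies for negativity. In the setting studied here, and as far as the order of the worst-case bias is concerned, one of them is always optimal if the density may vanish. A positive lower bound on the density permits a better, nonlinear remedy, except at an interior point with $\beta=2$.

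We have determined orders, not constants, and our estimators use the parameters of the class. The results concern the law of one draw; several draws from the same sample are dependent. The lower bounds carry over to any class of mixing processes that contains the independent ones. We have proved the upper bounds only under independence.

## Appendix: Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on $d,\beta,L,a,g_\pm$. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$, uniformly in $f$. We write $\|\cdot\|$ for the $L_1$ norm in $y$, and $P_y$ for the Taylor polynomial of $f(y|\cdot)$ at $0$. Replacing $f(\cdot|x)$ by its smoothed version changes it uniformly by $O(n^{-\beta})$ for the kernel $H_n$, and by $O(b^\beta)$ for $\Pi_b$. Lemmas 1–4 are proved at the end.

### *Proof of Proposition 1*

(i) By Lemma 2, the bias given the covariates is $O(h^\beta+n^{-\beta})$, and the selected $h$ satisfies $\Pr(h>2^jn^{-1/d})\le C\exp(-c2^{jd})$. Hence $Eh^\beta\le Cn^{-\beta/d}$. Failure to find a regular box is negligible.

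(ii) By Lemma 1, the bias given the covariates is $O(\eta+n^{-\beta})$, and $\Pr(\eta>t)\le C\exp(-cnt^{1/\kappa})$. Hence $E\eta\le Cn^{-\kappa}$. Failure to find an occupied box is negligible.

(iii) Take a small smooth $u\ne0$ with $\int u=0$, such that $1$, $1+u(y)$ and $1+q(x)u(y)$ belong to $\mathcal F_a$. Regard $K_n$ as an integral operator. The three means of $\hat f$ are

$$K_n1,\qquad K_n1+K_nu,\qquad K_n1+\mu K_nu,$$

where $\mu=E\sum_iw_iq(X_i)$. The targets are $1$, $1+u$ and $1$. If all three biases are at most $B$, then $\|K_nu\|\ge\|u\|-2B$ and $\mu\|K_nu\|\le2B$. Thus $B\ge c\min(\mu,1)$. Finally $\mu\ge E\min_iq(X_i)\ge cn^{-\kappa}$, because $\{q\le t\}$ has volume at most $Ct^{1/\kappa}$. ∎

### *Proof of Theorem 1*

**Upper bound.** By Proposition 1(ii), only $\hat f_{TR}$ remains. Put $h=\gamma_n$. Each box used has $n|Q|\ge n^c$, so all are regular outside a negligible event. Condition on covariates for which they are regular.

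On each box, $|P(0)|\le C\sup_Q|P|$. For the slabs this holds because, in rescaled coordinates, the origin has the same position for every $j$. Lemma 2 gives $|EZ-f_0|\le Ch^\beta$. Since $\int Z=1$, we have $\|\hat f_{TR}-Z\|\le2\int Z_-$. It is therefore enough to show that $\int EZ_-\le Ch^\beta$.

Let $\sigma(y)=h^2$ for $h\le y\le1-h$, and $\sigma(y)=h$ otherwise. For $x\in Q(h)$ and $|t-y|\le h$, we claim that

$$f(t|x)\le C\{f_0(y)+\sigma(y)+q(x)\}.\tag{8}$$

Let $v$ be $x$ with its first $r$ coordinates set to zero. Then $f(t|x)\le f(t|v)+L\sum_{j\le r}x_j$. By nonnegativity,

$$f(t|v)\le f(t|v)+f(t|-v)\le2f_0(t)+C|v|^2.$$

The same reflection about $y$ gives $f_0(t)\le2f_0(y)+Ch^2$ when $h\le y\le1-h$. For other $y$, use the Lipschitz bound. This proves (8).

The estimator (3) has variance at most $Ch^{-1}\sum_ic_i^2\sup_{|t-y|\le h}f(t|X_i)$, and $\sum_ic_i^2\le C/(n|Q|)$. Hence $\operatorname{Var}Z(y)$ is at most a constant times

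$$\frac{f_0+\sigma}{nh^{d+1}}\quad(r=0),\qquad\frac{f_0+h}{nh^{d+1}}\quad(r\ge2),\qquad\frac1{J^2}\sum_{j=1}^J\frac{f_0+\sigma+2^{-j}h}{n2^{-j}h^{d+1}}\quad(r=1).$$

In the last case we used that the slabs contain different observations, and that $q\le C2^{-j}h$ on $Q_j$. Now use (4), together with $J\asymp\log n$ and $2^J\le h^{-1/2}$. In all three cases,

$$\operatorname{Var}Z(y)\le Ch^{2\beta-2}\{f_0(y)+\sigma(y)\}.$$

With $W=Z-EZ$, we have $Z_-\le Ch^\beta+(W+f_0)_-$, and

$$(W+f_0)_-\le\min\{|W|,\,W^2/(4f_0)\}.$$

Where $f_0\ge\sigma$, the second bound has mean at most $Ch^{2\beta-2}\le Ch^\beta$. Where $f_0<\sigma$, the first has mean at most $Ch^{\beta-1}\sigma^{1/2}$. Since $\int\sigma^{1/2}\le Ch$, the upper bound follows.

**Lower bound.** We average over a cube of hypotheses, as in Assouad's method (see Tsybakov, 2009). The usual testing inequality is replaced by one that exploits nonnegativity.

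Fix three smooth functions:

- $\chi:\mathbb R^d\to[0,1]$, supported in $[-1,1]^d$, with $\chi(0)=1$;
- $\psi:\mathbb R\to[0,1]$, not identically zero, supported in $(0,1)$;
- a probability density $\omega$ supported in $[1/2,1]$.

For a given $h$, put $M=\lfloor1/(2h)\rfloor$ and $\psi_k(y)=\psi(y/h-k+1)$ for $1\le k\le M$. These functions have disjoint supports in $[0,1/2]$, and a common integral $\bar\psi\le h$. For a proper estimator $\hat f$, put $U_k=\int\psi_k\hat f$. For a family $f_\theta$, put

$$b_k(\theta)=E_\theta U_k-\int\psi_k(y)f_\theta(y|0)\,dy.$$

Then

$$U_k\ge0,\qquad\sum_kU_k\le1,\qquad\sum_k|b_k(\theta)|\le B(\hat f,f_\theta).\tag{9}$$

Take $h=\gamma_n$ and $\varepsilon=c_1\min\{n^{-\kappa},h^\beta\}$, with $c_1$ small. The constants $C$ below do not depend on $c_1$. For $\theta\in\{0,1,2\}^M$, define

$$u_\theta(x,y)=\frac{q(x)}{4d}+\varepsilon\chi(x/h)\sum_k\theta_k\psi_k(y),$$

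$$f_\theta(y|x)=u_\theta(x,y)+\Big\{1-\int_0^1u_\theta(x,t)\,dt\Big\}\omega(y).$$

We have $0\le u_\theta\le1/2$, so $f_\theta$ is a conditional density and $f_\theta\ge u_\theta+\omega/2$. Since $\varepsilon\le h^\beta$, it satisfies A.2 when $L\ge L_0(\beta,d)$.

Fix $k$ and all coordinates of $\theta$ other than $\theta_k$. Write $f^{(j)}$, $E_j$ and $\Pr_j$ for the case $\theta_k=j$. The target of $U_k$ is then $j\tau$, where $\tau=\varepsilon h\int\psi^2$. Put

$$V=f^{(1)}-f^{(0)}=\varepsilon\chi(x/h)\{\psi_k(y)-\bar\psi\omega(y)\},\qquad\xi=(V/f^{(1)})^2,$$

with $0/0=0$. Then $0\le\xi\le1$ and

$$f^{(0)}f^{(2)}=(f^{(1)})^2(1-\xi).\tag{10}$$

Everywhere $|V|/f^{(1)}\le C\varepsilon/(q+\varepsilon)$. On the support of $\psi_k$ this follows from $f^{(1)}=q/(4d)+V$ and $0\le V\le\varepsilon$. On $[1/2,1]$ it follows from $f^{(1)}\ge\omega/2$. Also $\int|V|\,dy\le C\tau1_{\{x\in Q(h)\}}$. Hence, for each fixed integer $p\ge1$,

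$$nE_1\xi^p\le Cn\tau\int_{Q(h)}\Big(\frac\varepsilon{q(x)+\varepsilon}\Big)^{2p-1}dx.\tag{11}$$

Take first $p=d+1$, so that $2p-1>1/\kappa$. Since $\{q\le t\}$ has volume at most $Ct^{1/\kappa}$, the integral is at most $C\varepsilon^{1/\kappa}$. Thus $nE_1\xi^p\le Cc_1^{1/\kappa}\tau$.

Take next $p=1$. If $r=0$ and $d\le2$, the integral is at most $C\varepsilon^{d/2}\log(1/\varepsilon)$, so $nE_1\xi\le C\tau\log(1/\varepsilon)\to0$. In the other cases,

$$\int_{Q(h)}\frac{dx}{q+\varepsilon}\le\begin{cases}Ch^{d-2},&r=0,\ d\ge3,\\ Ch^{d-1}\log n,&r=1,\\ Ch^{d-1},&r\ge2.\end{cases}$$

These follow from $q=|x|^2$, $q\ge x_1$ and $q\ge x_1+x_2$, respectively. By (4) and (11), $nE_1\xi\le Cc_1^2$.

For small $c_1$, we therefore have $nE_1\xi\le1$ and $nE_1\xi^{d+1}\le2^{-d-4}\tau$. Put $\xi_i=\xi(X_i,Y_i)$. By Lemma 4, the event

$$\mathcal G=\Big\{\max_i\xi_i\le\tfrac12,\ \sum_i\xi_i\le6\Big\}$$

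has $\Pr_1(\mathcal G^c)\le\tau/4$. On $\mathcal G$ we have $\prod_i(1-\xi_i)\ge e^{-12}$. By (10), the three sample densities $\Lambda_j$ then satisfy $\Lambda_1\le e^6(\Lambda_0\Lambda_2)^{1/2}$ on $\mathcal G$. Since $0\le U_k\le1$, the Cauchy-Schwarz inequality gives

$$E_1U_k\le\tau/4+e^6(E_0U_k\cdot E_2U_k)^{1/2}.\tag{12}$$

Suppose that $|E_jU_k-j\tau|\le\delta\tau$ for $j=0,1,2$. Then (12) gives $3/4-\delta\le e^6\{\delta(2+\delta)\}^{1/2}$, which is false for $\delta=e^{-14}$. So one of the three values of $|b_k|$ exceeds $e^{-14}\tau$.

Average over $\theta$, sum over $k$, and use (9). This gives

$$\max_\theta B(\hat f,f_\theta)\ge e^{-14}M\tau/3\ge c\varepsilon.\qquad∎$$

### *Proof of Theorem 2*

**Upper bound.** We have $0\le R,R'\le2/a$. The clipping in Step 2 then gives $|\tilde\rho|\le2C_1\eta/a$ and

$$|\hat\rho|\le\frac{2C_1\eta}a+\frac2a\Big(C_1c_0+\frac{2C_1^2c_0}a\Big)\le\frac12,$$

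once $c_0$ is small and $n$ is large. Hence $T\ge0$ and $1/2\le\int T\le3/2$. By (7), every $S_k$ is a probability density.

Condition on the covariates of part 1, and suppose that Step 1 succeeds. Then $h,\eta,F,\Delta$ and $\rho$ are fixed, with $a\le F\le L$. Lemma 1 gives $|\rho|\le C\eta$. The functions $A,\hat\Delta,\hat F,\tilde\Delta,R,R'$ are independent.

The $\tilde F_j$ are independent with a common mean $\bar F\in[a/2,2L]$. Lemma 3 gives $|\bar F-F|\le Ch^{\beta/2}$. Summing the geometric series,

$$ER=ER'=\frac{1-\{1-\bar F/(2L)\}^\nu}{\bar F},\qquad\text{so}\qquad|1-F\,ER|\le Ch^{\beta/2}.$$

By Lemma 3 again,

$$E\tilde\rho-\rho=ER'\,(E\tilde\Delta-\Delta)-\rho(1-F\,ER')=O(\eta h^{\beta/2}).$$

From (6), we have the identity

$$E\hat\rho-\rho=(E\tilde\rho-\rho)(1-F\,ER)+ER\,\{(E\hat\Delta-\Delta)-E\tilde\rho\,(E\hat F-F)\}.$$

Each term on the right is $O(\eta h^\beta)$. Since $EA=F+O(n^{-\beta})$, it follows that, uniformly in $y$,

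$$ET=F(1-\rho)+O(\eta h^\beta+n^{-\beta})=f_0+O(\eta h^\beta+n^{-\beta}).$$

Now remove the conditioning. By (5) and Lemma 1, the box with $h=2^jh_n$ fails to be occupied with probability at most $C\exp(-c2^j)$. Failure of Step 1 is therefore negligible, and

$$E(\eta h^\beta)\le Cn^{-s}\sum_{j\ge0}2^{j(d+1+\beta)}e^{-c2^j}\le Cn^{-s}.$$

As $s\le\beta$, we obtain $\|ET-f_0\|\le Cn^{-s}$.

Finally, put $I_k=E\int T_k$. Then $1/2\le I_k\le3/2$ and $|1-I_k|\le\|ET_k-f_0\|$. Independence of $T_k$ and $S_{k+1}$ gives

$$ES_k-f_0=\tfrac12(ET_k-f_0)+\tfrac12(1-I_k)f_0+(1-\tfrac12I_k)(ES_{k+1}-f_0).$$

Thus $\|ES_k-f_0\|\le Cn_k^{-s}+\frac34\|ES_{k+1}-f_0\|$. Iterating,

$$B(\hat f_{CR},f)\le Cn^{-s}\sum_{k\ge1}(3/4)^kk^{2s}+2(3/4)^\nu\le Cn^{-s}.$$

**Lower bound.** Take $h=c_2h_n$ with $c_2$ small, and $\eta=\eta_n$. The constants $C$ below do not depend on $c_2$. Define $\psi_k$, $U_k$ and $b_k$ as in the preceding proof, and put

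$$\varphi(x)=\chi(x/h)\{q(x/h)-\eta\}.$$

Then $\varphi(0)=-\eta$. Also $\varphi_-\le\eta1_{Q(h,\eta)}$ and $\varphi_+\le d\,1_{Q(h)}$ on $\mathcal D$. By (5),

$$nE\{\varphi_-(X)+h\varphi_+(X)\}\le C(\eta\,nh^d\eta^{1/\kappa}+nh^{d+1})\le Cc_2^d\eta.\tag{13}$$

For $\theta\in\{0,1\}^M$, define

$$f_\theta(y|x)=1+h^\beta\varphi(x)\sum_k\theta_k\{\psi_k(y)-\bar\psi\}.$$

These densities belong to $\mathcal F_a$ and exceed $1/2$.

Suppose that $\theta_k=0$, and let $\theta^k$ be $\theta$ with this coordinate changed to $1$. Write $f_{\theta^k}/f_\theta=1+z$. Then

$$z_-(x,y)\le2h^\beta\{\varphi_-(x)\psi_k(y)+h\varphi_+(x)\}.$$

The likelihood ratio of the sample is

$$\prod_i\{1+z(X_i,Y_i)\}\ge1-\sum_iz_-(X_i,Y_i).$$

Because $U_k\ge0$, this one-sided bound yields

$$E_{\theta^k}U_k-E_\theta U_k\ge-2h^\beta E_\theta\Big[U_k\sum_i\{\varphi_-(X_i)+h\varphi_+(X_i)\}\Big].$$

Sum over the $k$ with $\theta_k=0$. By (9) and (13), the total is at least $-Cc_2^d\eta h^\beta$.

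Meanwhile, passing from $\theta$ to $\theta^k$ lowers the target of $U_k$ by $\eta h^\beta v$, where $v=\int\psi_k^2-\bar\psi^2$. Therefore

$$\sum_{k:\theta_k=0}\{b_k(\theta^k)-b_k(\theta)\}\ge\eta h^\beta\big(v\,\#\{k:\theta_k=0\}-Cc_2^d\big).$$

Average over $\theta$. The left side becomes the average of $\sum_k(2\theta_k-1)b_k(\theta)$. By (9), this is at most $\max_\theta B(\hat f,f_\theta)$. The right side becomes $\eta h^\beta(Mv/2-Cc_2^d)$, and $Mv\to\frac12\int\psi^2$. For small $c_2$, it is at least a positive constant times $\eta_nh_n^\beta=n^{-s}$. ∎

### Auxiliary results

**Lemma 1.** *Let $0<h,\eta\le1$. A sample of size $N$ fails to occupy $Q(h,\eta)$ with probability at most $2^d\exp(-g_-Nh^d\eta^{1/\kappa})$. If the box is occupied, the weights (1) exist, and*

$$|\ell_F(P)|\le\sup_{Q(h)}|P|,\qquad|\ell_\Delta(P)|\le C\eta\sup_{Q(h)}|P|,$$

$$|F(y)-\ell_F(P_y)|=|\Delta(y)-\ell_\Delta(P_y)|\le C\eta h^\beta.$$

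*In particular, $|\Delta|\le C\eta$.*

PROOF: Each part of the box has volume $h^d\eta^{1/\kappa}$, which gives the probability bound. If $r=d$, the weights are uniform. If $r<d$, the last $d-r$ coordinates of the design points meet every open orthant. So $0$ is interior to their convex hull, (1) has a strictly positive solution, and the maximum is attained.

The bound on $\ell_F$ is clear. The first and second derivatives of $P(h\,\cdot)$ on $Q(1)$ are at most $C\sup_{Q(h)}|P|$, by equivalence of norms. Expand it to first order at $0$ and evaluate at $X_i/h$. The first $r$ coordinates are at most $\eta$, the other linear terms cancel by (1), and $|X_i/h|^2\le C\eta$. This bounds $\ell_\Delta$.

Finally, $|f(y|X_i)-P_y(X_i)|\le C|X_i|^\beta\le C\eta h^\beta$, since $\beta\ge2$. ∎

**Lemma 2.** *A box $Q$ is regular with probability at least $1-C\exp(-cN|Q|)$. Suppose that it is regular and that $|\ell(P)|\le\lambda\sup_Q|P|$ for all polynomials $P$. Then*

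$$\sum_ic_iP(X_i)=\ell(P),\qquad|c_i|\le\frac{C\lambda}{N|Q|},\qquad\sum_i|c_i|\le C\lambda.$$

*If also $Q\subset Q(b)$, the mean of $Z(y)$ given the covariates is $\ell(P_y)+O(\lambda b^\beta)$.*

PROOF: We have $g_-G_0\le EG\le g_+G_0$. Each entry of $G$ is a sum of independent terms bounded by $1/(N|Q|)$, with total variance at most $C/(N|Q|)$. Bernstein's inequality gives the first claim.

The identity and the bound on $c_i$ follow from (3). The diagonal entry of $G$ for the constant monomial shows that $Q$ contains at most $CN|Q|$ design points, which bounds $\sum_i|c_i|$. For the last claim, note that $\int\Pi_b(y,t)f(t|X_i)\,dt=P_y(X_i)+O(b^\beta)$ for $X_i\in Q(b)$. ∎

**Lemma 3.** *In Section 2.2, condition on the covariates of part 1 and suppose that Step 1 succeeds. If $C_1$ is large enough, independently of $c_0$, then uniformly in $y$,*

$$|E\hat\Delta-\Delta|\le C\eta h^\beta,\qquad|E\hat F-F|\le Ch^\beta,$$

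$$|E\tilde\Delta-\Delta|\le C\eta h^{\beta/2},\qquad|E\tilde F_j-F|\le Ch^{\beta/2}.$$

PROOF: By Lemma 1, we can apply Lemma 2 with $\lambda=C\eta$ for $\ell_\Delta$ and $\lambda=1$ for $\ell_F$. This holds on both $Q(h)$ and $Q(\sqrt h)$. All subsamples have $N\ge n/(\log n)^3$, so $Nh^d\ge n^c$ and irregular boxes are negligible. The four bounds therefore hold before clipping.

Always $|Z|\le C\lambda/b\le C\lambda n$, and $h\ge1/n$. It thus suffices to show that, for each $y$, clipping acts with probability $O(n^{-\beta-1})$.

Let $b=h$. The number of observations with $X_i\in Q(h)$ and $Y_i$ in the cell of $y$ is binomial, with mean at most $Cnh^{d+1}\le n^{-c}$. It is at least $k$ with probability at most $n^{-ck}$. Fix $k\ge(\beta+1)/c$. Outside this event,

$$|Z(y)|\le\frac{Ck\lambda}{nh^{d+1}}=\frac{Ck\lambda c_0}\eta,$$

which is within the stated range when $C_1$ is large.

Let $b=\sqrt h$. Then $Nb^{d+1}\ge Nh^d\ge n^c$. Given regular covariates, $Z(y)$ is a sum of independent terms bounded by $C\lambda/(Nb^{d+1})$, with total variance at most $C\lambda^2/(Nb^{d+1})$. By Bernstein's inequality, a deviation of $a\lambda/4$ from its mean is negligible. That mean is $O(\eta)$ for $\ell_\Delta$, and lies in $[3a/4,3L/2]$ for $\ell_F$. Clipping is therefore negligible. ∎

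**Lemma 4.** *Fix $p\ge1$. Let $\xi_1,\dots,\xi_n$ be independent copies of a variable $\xi\in[0,1]$ with $nE\xi\le1$ and $nE\xi^p\le2^{-p-3}\tau$. If $\tau$ is smaller than a constant depending only on $p$, then*

$$\Pr\Big(\max_i\xi_i>\tfrac12\ \text{ or }\ \sum_i\xi_i>6\Big)\le\tau/4.$$

PROOF: By Markov's inequality, the first event has probability at most $\tau/8$. Put $t=\frac12\log(1/\tau)$. For $z\in[0,1]$,

$$e^{tz}-1\le2tz+e^t(tz)^p,$$

as one sees by separating the cases $tz\le1$ and $tz>1$. Hence, for small $\tau$,

$$E\exp\Big(t\sum_i\xi_i\Big)\le\exp(2t+t^p\tau^{1/2})\le2e^{2t}.$$

The second event thus has probability at most $2e^{-4t}=2\tau^2\le\tau/8$. ∎
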